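# The Measurement Cost of Adversarial Robustness in Image Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction networks that tolerate random noise can fail under worst-case perturbations of their measurements. The theory of training against such perturbations has dealt mainly with linear reconstruction. We determine how many extra measurements close the gap between the two kinds of noise, for nonlinear reconstruction and arbitrary image distributions.

Let a system with $m$ measurements have minimum mean-squared error $M$ under Gaussian noise of total energy $\sigma^2$. We prove that after $k$ Gaussian measurements are appended, its optimal adversarial risk at radius $\epsilon$ is on average at most $34\,\Psi^{m/(k-1)}(\sqrt M+2\epsilon)^2$. Here $\Psi=(1+\epsilon^2/\sigma^2)^2$ if $\epsilon\le\sigma$, and $\Psi=4\epsilon^2/\sigma^2$ otherwise. The function $\Psi$ is exact: when $m$ and $k$ grow proportionally, the factor cannot be reduced below $(1+\Psi^{m/k})/2$. We also give an explicit map that makes a given network robust with almost no loss of accuracy.

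It follows that for Gaussian sensing matrices, adversarial and random noise are equally harmful, up to constant factors in the error and the number of measurements and an additive $O(\epsilon^2)$. For subsampled DCT matrices the gap can be exponential, even at condition number one.

## 1. Introduction

Small perturbations of the measurements can produce severe artifacts in images reconstructed by deep networks (Antun et al., 2020). Such perturbations can do far more damage than random noise of the same norm (Keltsch et al., 2026), and they affect classical methods too (Darestani et al., 2021; Genzel et al., 2023). If two plausible images have nearly equal measurements, no method can be both accurate and stable on them (Gottschling et al., 2025). It is therefore important to know how much harder robust reconstruction is than ordinary noisy reconstruction, and what it costs to remove the difference.

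Raj et al. (2020) formulated robust reconstruction as a min-max problem in measurement space. They analyzed it for a linear network and one perturbation common to all images. For nonlinear networks, they observed experimentally that Gaussian and DCT matrices behave differently, and attributed this to conditioning. Krainovic et al. (2023) proved that training with Gaussian noise is worst-case optimal for linear subspace denoising, and found that it can be suboptimal for other operators. Burger et al. (2025) analyzed adversarial training of spectral filters.

Two lines of work allow general data distributions.

- Randomized smoothing (Cohen et al., 2019) converts accuracy under Gaussian noise into robustness. Unless the failure probability is extremely small, its radius is of the order of the noise in one coordinate, which is $\sqrt m$ times smaller than the norm of the noise.
- Jalal et al. (2021) and Adcock & Huang (2025) bound the error of posterior sampling through covering numbers, for noise independent of the matrix. To match a given $m$-row system, Jalal et al. replace it by $O(m\log\mathrm{SNR})$ Gaussian rows.

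In this paper, we keep the given system and append a few random *check measurements*, which the adversary knows and may also perturb. We find the resulting trade-off between measurements, radius and error, up to a universal factor in the error. The image distribution need only have finite variance, and the forward map may be nonlinear.

Several ingredients come from earlier work. Selecting among candidates with random checks appears in coding theory (Guruswami, 2003; Langberg, 2004) and in cross-validation for compressed sensing (Ward, 2009). Adversarial risk was related to couplings by Bhagoji et al. (2019) and Pydi & Jog (2020). We also use a Gaussian coupling of Bai et al. (2020). The main new step, Lemma 1, applies that coupling from both sides of a noisy midpoint, which gives the exact exponent.

## 2. Proposed Method

### 2.1 Problem Formulation

The image $X\in\mathbb R^n$ has law $\mu$, with $\mathbb E\|X\|^2<\infty$. The forward map $A:\mathbb R^n\to\mathbb R^m$ is continuous, and we write $Ax$ even when it is nonlinear. Norms are Euclidean and logarithms are natural.

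For $\sigma>0$, put $\tau=\sigma/\sqrt m$ and let $Z\sim\mathcal N(0,I_m)$ be independent of $X$. The best error under random noise of energy $\sigma^2$ is

$$M(A,\sigma)=\inf_g\ \mathbb E\|g(AX+\tau Z)-X\|^2 .$$

### 2.2 Robustness Metric

For $\epsilon>0$, we use the metric of Raj et al. (2020), optimized over the reconstruction, and its relaxation to a common perturbation:

$$\rho^*(A,\epsilon)=\inf_f\ \mathbb E\max_{\|\delta\|\le\epsilon}\|f(AX+\delta)-X\|^2,$$

$$\rho^{c}(A,\epsilon)=\inf_f\ \max_{\|\delta\|\le\epsilon}\mathbb E\|f(AX+\delta)-X\|^2 .$$

All infima are over bounded continuous maps. By density in $L^2$, $M$ is the usual minimum mean-squared error.

ReLU networks with clipped outputs approximate these maps uniformly on compact sets, so $\rho^*$ is also the limit achievable by networks. Minimizing the clean loss plus $\lambda$ times the adversarial loss over all networks attains it within a factor $1+1/\lambda$, because the clean loss never exceeds the adversarial loss.

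### 2.3 Image Reconstruction with Check Measurements

Let $B\in\mathbb R^{k\times n}$ have independent $\mathcal N(0,1/k)$ entries, independent of $X$. Write $[A;B]$ for the map $x\mapsto(Ax,Bx)$. The matrix is drawn once, and the reconstruction may depend on it. The adversary sees $X$, $B$ and the reconstruction map, and perturbs all $m+k$ measurements.

Here is one way to use the checks with an existing bounded network $g$. Put $b=\epsilon/\tau$. Given measurements $(y,z)$, let $Y\sim\mathcal N(y,\tau^2I_m)$. Choose a weight function $w\ge0$ solving

$$\min_w\ \mathbb E\big[w(Y)\|Bg(Y)-z\|^2\big]\quad\text{subject to}\quad \mathbb Ew(Y)=1,\quad \mathbb Ew(Y)^2\le e^{b^2}.\tag{1}$$

A minimizer exists by weak compactness in $L^2$. The reconstruction is

$$f_g(y,z)=\mathbb E[w(Y)g(Y)].$$

It averages those outputs of $g$ that agree best with the checks.

## 3. Theoretical Analysis

Define

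$$\theta=\frac{\epsilon^2}{\sigma^2},\qquad 
\Psi(\theta)=\begin{cases}(1+\theta)^2,&\theta\le1,\\ 4\theta,&\theta\ge1.\end{cases}$$

**Theorem 1.** For every $\mu$ and $A$ as above, all $\epsilon,\sigma>0$, and every $k\ge3$,

$$\mathbb E_B\,\rho^*([A;B],\epsilon)\le 34\,\Psi(\theta)^{m/(k-1)}\Big(\sqrt{M(A,\sigma)}+2\epsilon\Big)^2 .$$

**Theorem 2.** Fix $\theta,\alpha>0$, and let $m,k\to\infty$ with $m/k\to\alpha$. There are dimensions $n$, image distributions, matrices $A$ with orthonormal rows, and noise levels with $\epsilon^2=\theta\sigma^2$, such that

$$\liminf\ \frac{\mathbb E_B\,\rho^*([A;B],\epsilon)}{\big(\sqrt{M(A,\sigma)}+2\epsilon\big)^2}\ \ge\ \frac{1+\Psi(\theta)^\alpha}{2}.$$

This holds even if the checks cannot be perturbed. If $B$ is replaced by any fixed $k\times n$ matrix, the same bound holds for a rotated instance.

**Theorem 3.** Let $g$ be bounded and measurable, and let $r(x)^2=\mathbb E\|g(Ax+\tau Z)-x\|^2$. For every image $x$ and every even integer $\ell$ with $8\le\ell<k$,

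$$\mathbb E_B\sup_{\|\delta\|\le\epsilon}\|f_g([A;B]x+\delta)-x\|^2\le e^{6b^2/\ell}\,\frac{k+1}{k-\ell}\,\big(r(x)+2\epsilon\big)^2 .$$

*Proof.* The three proofs are in Appendix A. In Theorem 3 the supremum is bounded by a measurable function of $B$, so the expectation may be read as an outer expectation. ∎

Suppose the adversarial risk must stay within a factor $\Gamma>34$ of $(\sqrt M+2\epsilon)^2$ on every instance. By Theorems 1 and 2, the smallest sufficient ratio $k/m$ satisfies, asymptotically,

$$\frac{\log\Psi(\theta)}{\log(2\Gamma-1)}\ \le\ \frac km\ \le\ \frac{\log\Psi(\theta)}{\log(\Gamma/34)} .$$

For example, when the two kinds of noise have equal norm, the worst-case factor is of order $4^{m/k}$. When $\epsilon\ll\sigma$, we have $m\log\Psi\approx2b^2$. So $k$ checks extend the smoothing radius from order $\tau$ to order $\tau\sqrt k$.

Theorem 3 covers factors close to one. For $k\gg(b+1)^2$ and $\ell$ of order $(b+1)\sqrt k$, its factor is $1+O((b+1)/\sqrt k)$, image by image.

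The form of $\Psi$ has a geometric meaning. In the best random spherical code that can be decoded at noise level $\sigma$, a codeword has about $\Psi^{m/2}$ neighbors within distance $2\epsilon$. The adversary searches these neighbors for one that also passes the checks. Lemma 1 shows that no image distribution offers the adversary more choice, measured in mutual information.

## 4. Gaussian and DCT Measurements

### 4.1 Gaussian Measurement Matrix

When the sensing matrix is Gaussian, its own rows serve as checks.

**Corollary 1.** Let $A_l$ have $l$ rows with independent $\mathcal N(0,1/m)$ entries. For every $\mu$ and every $k\ge3$,

$$\mathbb E\,\rho^*(A_{m+k},\epsilon)\le 68\cdot16^{m/(k-1)}\Big(\mathbb E\,M(A_m,\epsilon/2)+\frac{4m}{k}\epsilon^2\Big).\tag{2}$$

Conversely, if the support of $\mu$ has finite diameter $\Delta$, then for every $A$ with $m$ outputs,

$$M(A,\epsilon/2)-\Delta^2e^{-m/2}\le\rho^c(A,\epsilon)\le\rho^*(A,\epsilon).\tag{3}$$

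*Proof.* The last $k$ rows have the form $\sqrt{k/m}\,B$. Condition on $A_m$ and apply Theorem 1 to the image $\sqrt{k/m}\,X$ and the map $\sqrt{m/k}\,A_m$, with $\theta=4$. This gives (2).

For (3), project any $f$ onto the convex hull of the support, which does not increase its error. Then condition on the Gaussian noise. Its norm exceeds $\epsilon$ with probability at most $e^{-m/2}$, and otherwise it is an admissible common perturbation. The last inequality in (3) is immediate. ∎

Taking $k=m$ compares three problems: random noise, a common perturbation, and a separate worst-case perturbation for each image. Their optimal errors agree up to constants, a doubling of the measurements, and the additive terms shown.

### 4.2 Discrete Cosine Transform Matrix

**Proposition 1.** Let $n\ge4m$. Let $A_l$ consist of $l$ distinct random rows of the orthogonal $n\times n$ DCT matrix, scaled by $\sqrt{n/m}$. There is a distribution, independent of the selected rows, for which

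$$\mathbb E\,\rho^*(A_{2m},\epsilon)\ge\tfrac15e^{m}\big(\mathbb E\,M(A_m,\epsilon/2)+4\epsilon^2\big).$$

*Proof.* Let $X=\pm x$ with equal probabilities. The first DCT coefficient of $x$ is $L\ge\epsilon$, and all others equal $\epsilon/\sqrt{2n}$.

With probability at least $1/2$, $A_{2m}$ omits the first row. Then $\|A_{2m}x\|=\epsilon$, both measurements can be moved to zero, and $\rho^*\ge\|x\|^2$.

On the other hand, $\|A_mx\|\ge\epsilon/\sqrt2$ always. At noise level $\epsilon/2$, the sign is decoded with error probability at most $e^{-m}/2$, so $M\le2e^{-m}\|x\|^2$. Take $L$ large. ∎

### 4.3 The Role of Conditioning

No condition number appears in Theorem 1. Once checks are present, any harm from ill-conditioning is already counted in $M$. In the other direction, the matrices in Proposition 1 have condition number one. Good conditioning therefore does not keep the adversarial error close to the error under random noise, whereas Gaussian rows do.

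## 5. Conclusions

We found the number of extra measurements needed to turn accuracy under Gaussian noise into adversarial robustness, uniformly over image distributions and forward maps. The exponent is exact, and Gaussian checks attain it.

The results concern population risks. They do not give an efficient training algorithm, and evaluating (1) may require exponentially many calls to $g$. The lower bound uses a large ambient dimension and does not cover checks tailored to the image distribution. The constant, between $1/2$ and $34$, remains open.

## A. Appendix

We write $h$ for differential entropy and $I$ for mutual information.

### A.1 Two Lemmas

Talagrand's (1996) inequality states that $W_2^2(P,\gamma)\le2D(P\|\gamma)$ for $\gamma=\mathcal N(0,I_m)$. Suppose $v$ has finite variance and $h(v)=\frac m2\log(2\pi es)$. For the law $P$ of $v/\sqrt s$, we have $2D(P\|\gamma)=\mathbb E\|v\|^2/s-m$. Expanding the transport cost gives a coupling with $W\sim\gamma$ such that

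$$\mathbb E\langle W,v\rangle\ge m\sqrt s.\tag{4}$$

This form, and its partial randomization below, appear in Bai et al. (2020, Theorems 2.1–2.4).

**Lemma 1.** Let $X,X'$ take finitely many values, and let $B$ be any random matrix such that $(B,X,X')$ and $(B,X',X)$ have the same law. Let $U=u(X)$ and $U'=u(X')$ lie in $\mathbb R^m$, with $\mathbb E\|U-U'\|^2\le4\theta m$. Then there are $Z,Z'$, on an extended probability space, such that:

1. $Z\sim\mathcal N(0,I_m)$ is independent of $X$.
2. Exchanging $(X,Z)$ with $(X',Z')$ preserves their joint law with $B$.
3. With $Y'=U'+Z'$, we have $I(B;Z,Y'\mid X)\le\frac m2\log\Psi(\theta)$.

*Proof.* Fix $t>0$ and $c\in(0,1)$, and put $d=\theta+t$. Let $\xi,\zeta,\zeta'$ be fresh independent standard Gaussian vectors. Form the noisy midpoint

$$V=\tfrac12(U+U')+\sqrt t\,\xi .$$

Define $s_x$ by $h(V\mid X=x)=\frac m2\log(2\pi es_x)$, and put $s=\exp\mathbb E\log s_X$. Since $\mathbb E\|V-U\|^2\le dm$, the Gaussian maximum-entropy bound gives $s\le d$.

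For each $x$, apply (4) to the law of $V-U$ given $X=x$. Let $K_x(v,\cdot)$ be the resulting conditional law of $W$ given $v$. Given $(B,X,X',V)$, draw $W\sim K_X(V-U,\cdot)$ and $W'\sim K_{X'}(V-U',\cdot)$ independently. Set

$$Z=cW+\sqrt{1-c^2}\,\zeta,\qquad Z'=cW'+\sqrt{1-c^2}\,\zeta'.$$

Properties 1 and 2 hold by construction. Symmetry, (4) and Jensen's inequality $\mathbb E\sqrt{s_X}\ge\sqrt s$ give

$$\mathbb E\|Y'-V\|^2=\mathbb E\|Z-(V-U)\|^2\le m(1+d-2c\sqrt s).$$

Now reveal $V$, $Z$ and $Y'$ in turn:

$$I(B;V\mid X)\le h(V\mid X)-h(\sqrt t\,\xi)=\frac m2\log\frac st,$$

$$I(B;Z\mid X,V)=0,$$

$$I(B;Y'\mid X,V,Z)\le h(Y'-V)-h\big(\sqrt{1-c^2}\,\zeta'\big)\le\frac m2\log\frac{1+d-2c\sqrt s}{1-c^2}.$$

By the chain rule, it remains to choose $t$ and $c$ so that

$$\frac{s(1+d-2c\sqrt s)}{t(1-c^2)}\le\Psi(\theta)\qquad\text{for all }0<s\le d.\tag{5}$$

For $\theta\le1$, take $t=(1+\theta)/2$ and $c=1/\sqrt2$, so that $1+d=3t$. With $w=\sqrt{s/2}$, the left side of (5) is $4w^2(3t-2w)/t$. By the AM–GM inequality, this is at most $4t^2=(1+\theta)^2$.

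For $\theta\ge1$, take $t=\theta$ and $c=1/\sqrt d$, where $d=2\theta$. The numerator has derivative $1+d-3\sqrt{s/d}\ge d-2\ge0$ in $s$. So the maximum is at $s=d$, where the ratio equals $d^2/\theta=4\theta$. ∎

**Lemma 2.** Let $B$ have the Gaussian law of Section 2.3, with $k\ge3$, and put $q=k-1$. For fixed vectors $a\ne0$ and $v$, define

$$F=\frac{\|a\|}{\|Ba\|}\cdot\frac{\|Bv\|+2\epsilon}{\|v\|+2\epsilon}.$$

Then $\mathbb EF^q\le2^q$.

*Proof.* Let $\hat a,\hat v$ be the corresponding unit vectors, with $\hat v$ arbitrary if $v=0$. Then $F$ is a fixed convex combination of $\|B\hat v\|/\|B\hat a\|$ and $1/\|B\hat a\|$. By Minkowski's inequality, it suffices to bound each.

Choose a unit vector $u\perp\hat a$ with $\hat v\in\operatorname{span}(\hat a,u)$, adding a coordinate if $n=1$. Then $\|B\hat v\|^2\le\|B\hat a\|^2+\|Bu\|^2$. The ratio of $\|B\hat a\|^2$ to this sum has the $\mathrm{Beta}(k/2,k/2)$ law. The duplication formula gives

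$$\mathbb E\left(\frac{\|B\hat v\|}{\|B\hat a\|}\right)^q\le\frac{\Gamma(1/2)\,\Gamma(k)}{\Gamma(k/2)\,\Gamma((k+1)/2)}=2^q.$$

Finally, $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$ gives

$$\mathbb E\|B\hat a\|^{-q}=\frac{(k/2)^{q/2}\sqrt\pi}{\Gamma(k/2)}\le\frac{e^{k/2}}{\sqrt2}\le2^q.\qquad∎$$

### A.2 Proof of Theorem 1

Fix a bounded continuous $g$. Put $q=k-1$ and, with $Z$ independent of $X\sim\mu$,

$$J=\mathbb E\big(\|g(AX+\tau Z)-X\|+2\epsilon\big)^2 .$$

In Steps 1–4, $\mu$ has finite support.

**Step 1: a finite game.** Call a nonempty subset $S$ of the support *confusable* if $\|Ax-Ax'\|\le2\epsilon$ and $\|B(x-x')\|\le2\epsilon$ for all $x,x'\in S$. Define

$$\operatorname{val}(B)=\min_{(f_S)}\sum_x\mu(x)\max_{\text{confusable }S\ni x}\|f_S-x\|^2,$$

where each $f_S$ lies in the convex hull of the support. We will prove

$$\mathbb E\operatorname{val}(B)\le34\,\Psi(\theta)^{m/q}J.\tag{6}$$

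The objective is convex in $(f_S)$ and linear in a randomized choice of $S$ given $x$. By the minimax theorem, there is a random confusable $S\ni X$ such that

$$\operatorname{val}(B)=\mathbb E\big[\|X-\mathbb E[X\mid B,S]\|^2\,\big|\, B\big].$$

The choice is measurable in $B$, since only finitely many families of confusable sets occur, each on a Borel set.

Let $X'$ be a conditionally independent copy of $X$ given $(B,S)$, and let $\pi$ be the law of $(B,X,X')$. This law is symmetric in $X,X'$, and under it $X$ is independent of $B$. With $R=\|X-X'\|$ and $Q=\mathbb E_\pi R^2$, we have $\mathbb E\operatorname{val}(B)=Q/2$. We may assume $Q>0$.

**Step 2: two reconstructions.** Put $L=R^2/Q$ and define the symmetric probability law $\nu$ by $d\nu=L\,d\pi$. Apply Lemma 1 under $\nu$, with $u(x)=Ax/\tau$. Its hypothesis holds because $\|U-U'\|^2\le4\epsilon^2/\tau^2=4\theta m$. Through Step 4, unmarked expectations refer to this extension of $\nu$.

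Define

$$v=g(AX+\tau Z)-X,\qquad a=g(\tau Y')-X,\qquad \bar v=\|v\|+2\epsilon .$$

Define $F$ from $a$ and $v$ as in Lemma 2, with $F=0$ if $a=0$. A prime denotes the same quantity with $(X,Z)$ and $(X',Z')$ exchanged.

Since $a=v'+X'-X$, we have $\|Ba\|\le\|Bv'\|+2\epsilon$. Likewise $\|Ba'\|\le\|Bv\|+2\epsilon$. Multiplying the definitions of $F$ and $F'$ therefore gives $\|a\|\|a'\|\le\bar vF\,\bar v'F'$.

Also $R\le\|a\|+\|v'\|$ and $R\le\|a'\|+\|v\|$. Hence

$$R\le\bar v+\bar v'+\sqrt{\bar vF\,\bar v'F'}.\tag{7}$$

**Step 3: changes of measure.** Let $p(x)=\nu(X=x)/\mu(x)$. Let $\kappa=\kappa(B,X)$ be the density of $B$ given $X$ under $\nu$, relative to the Gaussian law of $B$. Then

$$p(X)\kappa=\mathbb E_\pi[L\mid B,X].$$

The mutual information in Lemma 1 is finite. So the law of $B$ given $(X,Z,Y')$ has a density $\kappa e^{\iota}$ relative to the Gaussian law, where $\iota$ is the conditional information density. In particular, $Ba\ne0$ almost surely on $\{a\neq0\}$, so $F$ is well defined.

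We have $\mathbb E\iota\le\frac m2\log\Psi(\theta)$ and $\mathbb Ee^{-\iota}\le1$. Since $(-\iota)_+\le e^{-\iota-1}$,

$$\mathbb E\iota_+\le\tfrac m2\log\Psi(\theta)+1/e.\tag{8}$$

Consider the nonnegative variables

$$\xi_1=\frac{\bar v^2}{Jp(X)},\qquad \xi_2=\frac{p(X)\kappa}{L},\qquad \xi_3=\frac1\kappa,\qquad \xi_4=\frac{(F/2)^q}{\kappa e^\iota}.$$

Each has expectation at most one:

- For $\xi_1$, division by $p(X)$ replaces the law of $X$ by a restriction of $\mu$, and $Z$ is independent of $X$.
- For $\xi_2$, we have $\mathbb E\xi_2\le\mathbb E_\pi[p(X)\kappa]=\mathbb E_\pi L=1$.
- For $\xi_3$, the reciprocal of a probability density has mean at most one under that density.
- For $\xi_4$, condition on $(X,Z,Y')$, which fixes $a$ and $v$. Division by $\kappa e^\iota$ replaces the law of $B$ by a restriction of the Gaussian law, and Lemma 2 applies.

**Step 4: combining the bounds.** Put $\Pi=\xi_1\xi_2\xi_3$ and $\widetilde\Pi=\xi_1\xi_2\xi_3^{1-2/q}\xi_4^{2/q}$. Substitution gives

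$$\bar v^2=JL\,\Pi,\qquad \bar v^2F^2=4JL\,\widetilde\Pi\,e^{2\iota/q}.$$

Because $q\ge2$, the exponents in each product are nonnegative, and they sum to three. Hölder's inequality gives $\mathbb E\Pi^{1/3}\le1$ and $\mathbb E\widetilde\Pi^{1/3}\le1$. The same holds for the primed variables. Define

$$\Theta=\sqrt\Pi+\sqrt{\Pi'}+2(\widetilde\Pi\,\widetilde\Pi')^{1/4}.$$

Subadditivity of $t\mapsto t^{2/3}$ and Cauchy–Schwarz give $\mathbb E\Theta^{2/3}\le2+2^{2/3}$.

Insert these expressions and $R=\sqrt{QL}$ into (7). We may cancel $L$, which is positive $\nu$-almost surely. This yields

$$Q\le J\,\Theta^2e^{(\iota_++\iota'_+)/q}\qquad\text{almost surely}.$$

Take logarithms and then expectations. By Jensen's inequality and (8),

$$Q\le(2+2^{2/3})^3e^{1/e}\,\Psi(\theta)^{m/q}J\le68\,\Psi(\theta)^{m/q}J.$$

This proves (6).

**Step 5: general distributions.** Fix $\eta>0$. Since $A$ is uniformly continuous on balls, there are finitely valued functions $X_j$ of $X$, with $\|X_j\|\le j$, such that:

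- $\|X_j-X\|\le1/j$ and $\|AX_j-AX\|\le1/j$ when $\|X\|\le j$;
- $X_j=0$ otherwise.

Let $\operatorname{val}_j(B)$ and $(f_S)$ be the value and a minimizer of the game for $X_j$ at radius $\epsilon+2\eta$.

For $y\in\mathbb R^{m+k}$, let $S(y)$ be the set of support points $x$ of $X_j$ with $\|[A;B]x-y\|\le\epsilon+2\eta$. This set is empty or confusable. Put $f_\emptyset=0$, and let $f(y)$ be the average of $f_{S(y')}$ over the ball $\|y'-y\|\le\eta$. Then $f$ is continuous and $\|f\|\le j$.

Suppose $1+\|B\|\le\eta j$. If $\|X\|\le j$ and $\|\delta\|\le\epsilon$, every set entering the average at $[A;B]X+\delta$ contains $X_j$. If $\|X\|>j$, the error is at most $2\|X\|$. Therefore

$$\sqrt{\rho^*([A;B],\epsilon)}\le\sqrt{\operatorname{val}_j(B)}+\frac1j+2\Big(\mathbb E\|X\|^2\mathbf 1_{\{\|X\|>j\}}\Big)^{1/2}.$$

The remaining matrices $B$ have probability tending to zero, and for them we use $\rho^*\le\mathbb E\|X\|^2$. The function $B\mapsto\rho^*([A;B],\epsilon)$ is measurable because it is an infimum of continuous functions.

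Apply (6), let $j\to\infty$, and then let $\eta\to0$. Dominated convergence gives $\mathbb E_B\rho^*\le34\,\Psi(\theta)^{m/q}J$. By Minkowski's inequality, $\inf_gJ\le(\sqrt M+2\epsilon)^2$. ∎

### A.3 Proof of Theorem 2

Take $\sigma^2=m$ and $\epsilon^2=\theta m$. We use two classical facts about independent uniform points $u_1,\dots,u_N$ on the sphere of radius $\sqrt{Pm}$ in $\mathbb R^m$ (Shannon, 1959).

- If $N=\lceil e^{\mathsf Rm}\rceil$ with $\mathsf R<\frac12\log(1+P)$, the expected decoding error probability under standard Gaussian noise tends to zero.
- For $\beta\in(0,1)$ and $j\ne i$, the event $\langle u_i,u_j\rangle\ge\beta Pm$ has probability $p=(1-\beta^2)^{m/2}e^{o(m)}$, conditionally on $u_i$.

**Step 1: the instance.** Fix $1<\Lambda<\Psi(\theta)^\alpha$ and put $P=2\theta/(1-\beta)$. Then

$$\sup_{0<\beta<1}(1+P)(1-\beta^2)=\sup_{0<\beta<1}(1-\beta+2\theta)(1+\beta)=\Psi(\theta).$$

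We can therefore choose $\beta$, a rate $\mathsf R<\frac12\log(1+P)$, and $\gamma>0$ such that, for large $k$,

$$Np\ge\Lambda^{k/2}e^{2\gamma k}.\tag{9}$$

Write $i\sim j$ if $i\ne j$ and $\|u_i-u_j\|\le2\epsilon$. This is exactly the event in the second fact.

Let $T$ be uniform on $\{1,\dots,N\}$, and let $\xi\sim\mathcal N(0,I_d/d)$ be independent of it. Define

$$X=\big(u_T,\ r\sqrt{\Lambda-1}\,\mathbf e_T,\ r\xi\big)\in\mathbb R^m\times\mathbb R^N\times\mathbb R^d,$$

where $\mathbf e_i$ are the coordinate vectors. Let $A$ select the first block. The parameters $r$ and $d$ will be taken large after $m$, $k$ and the code are fixed.

Decoding $T$ with error probability $P_e$ and estimating $\xi$ by zero gives

$$M(A,\sigma)\le r^2+P_e\big(4Pm+2r^2(\Lambda-1)\big).\tag{10}$$

Split $B=(B_1,B_2,B_3)$ by blocks. Put $z=\sqrt k\,BX/r$ and $c_i=\sqrt k\,B_2\mathbf e_i\sim\mathcal N(0,I_k)$. Given $(B,T)$, the vector $z$ is Gaussian with mean $\sqrt{\Lambda-1}\,c_T+\sqrt kB_1u_T/r$ and covariance $kB_3B_3^\top/d$. As $r,d\to\infty$, its expected total variation distance from the model

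$$z=\sqrt{\Lambda-1}\,c_T+\zeta,\qquad\zeta\sim\mathcal N(0,I_k),\tag{11}$$

tends to zero. We analyze (11) first.

**Step 2: the checks leave many candidates.** Let $w_i$ be the posterior probability of $T=i$ given $z$ and $(c_j)$. Let $\varphi_s$ be the density of $\mathcal N(0,sI_k)$, and let $\bar\varphi$ be the density of $z$ given $(c_j)$. Then

$$Nw_T=\frac{\varphi_1(\zeta)}{\varphi_\Lambda(z)}\cdot\frac{\varphi_\Lambda(z)}{\bar\varphi(z)}.$$

Marginally $z\sim\mathcal N(0,\Lambda I_k)$, so the first factor is $\Lambda^{k/2}e^{o(k)}$ in probability. The second has expectation one. Hence $w_T\le\omega:=\Lambda^{k/2}e^{\gamma k}/N$ with probability tending to one.

Put $\bar w_i=w_i\mathbf 1\{w_i\le\omega\}$ and $W=\sum_i\bar w_i\le1$. Then $\mathbb EW=\Pr(w_T\le\omega)\to1$. By (9), $\omega/p\to0$.

**Step 3: pairing the candidates.** Define

$$D_i=\frac1p\sum_{j\sim i}\bar w_j,\qquad 
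\pi_{ij}=\frac{\bar w_i\bar w_j\mathbf 1\{i\sim j\}}{p\max(1,D_i,D_j)}.$$

The array $(\pi_{ij})$ is symmetric, and $\sum_j\pi_{ij}\le w_i$. The inequality

$$\frac1{\max(1,D_i,D_j)}\ge1-(1-1/D_i)_+-(1-1/D_j)_+$$

gives

$$\sum_{i,j}\pi_{ij}\ge\sum_i\bar w_iD_i-2\sum_i\bar w_i(D_i-1)_+ .$$

The weights are independent of the code. Given the weights and $u_i$, the variable $D_i$ is a sum of independent terms, with mean in $[W-\omega,1]$ and variance at most $\omega/p$. Thus

$$\mathbb E\sum_{i,j}\pi_{ij}\ge\mathbb E[W(W-\omega)]-2\sqrt{\omega/p}\longrightarrow1.$$

Since $\sum\pi_{ij}\le1$, Markov's inequality lets us fix codes for which both $P_e\to0$ and $\mathbb E\sum\pi_{ij}\to1$.

**Step 4: the attack.** Given $T=i$, $B$ and $z$, the adversary selects $j$ with probability $\pi_{ij}/w_i$ and replaces $u_i$ by $(u_i+u_j)/2$. With the remaining probability it does nothing. The perturbation has norm at most $\epsilon$ and leaves $z$ unchanged.

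In model (11), the outcomes $(i,j)$ and $(j,i)$ have equal conditional probability and give the same observation. Every vector $f$ satisfies $\|f-\mathbf e_i\|^2+\|f-\mathbf e_j\|^2\ge1$. So every estimator of $\mathbf e_T$ has risk at least $\frac12\mathbb E\sum\pi_{ij}=\frac12-o(1)$.

An estimator may be projected onto the simplex, where its loss is at most two. The bound therefore transfers to the actual model by total variation, for sufficiently large $r$ and $d$.

The component of $\xi$ in $\ker B_3$ is independent of the observation given $B$, and has expected squared norm at least $1-k/d$. Adding the errors in the second and third blocks gives

$$\mathbb E_B\,\rho^*([A;B],\epsilon)\ge r^2\Big(\frac{\Lambda-1}2+1-o(1)\Big).$$

For sufficiently large $r$, (10) gives $(\sqrt M+2\epsilon)^2\le r^2(1+o(1))$. Letting $\Lambda\uparrow\Psi(\theta)^\alpha$ along a diagonal sequence proves the bound.

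Finally, the Bayes risk under this attack is at least its mean for some full-rank $B$. With unperturbed checks, the optimal adversarial risk depends only on the row space of the check matrix, and cannot decrease when that space shrinks. Given any fixed $k\times n$ matrix, rotate the instance together with $B$ until the row space of $B$ contains that of the given matrix. This proves the last assertion. ∎

### A.4 Proof of Theorem 3

Fix $x$, and write $y=Ax+\delta_1$ and $z=Bx+\delta_2$, with $\|\delta_1\|,\|\delta_2\|\le\epsilon$. Put $a(Y)=g(Y)-x$ and $H=\|a\|/\|Ba\|$, with $H=0$ if $a=0$.

Let $\mathbb E_0$ and $\mathbb E_y$ average over $Y\sim\mathcal N(Ax,\tau^2I)$ and $Y\sim\mathcal N(y,\tau^2I)$, respectively. Write $\mathbb E_w[\cdot]=\mathbb E_y[w\,\cdot]$. The quantities

$$K=\mathbb E_0H^\ell,\qquad r_B^2=\mathbb E_0\|Ba\|^2$$

do not depend on $\delta$.

Each likelihood ratio between the two Gaussian laws has second moment $e^{\|\delta_1\|^2/\tau^2}\le e^{b^2}$. In particular, the weight that turns $\mathbb E_y$ into $\mathbb E_0$ is feasible in (1). Optimality of $w$ and two triangle inequalities give

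$$(\mathbb E_w\|Ba\|^2)^{1/2}\le(\mathbb E_0\|Ba-\delta_2\|^2)^{1/2}+\epsilon\le r_B+2\epsilon.$$

Two applications of Cauchy–Schwarz give

$$\mathbb E_wH^{\ell/4}\le e^{b^2/2}(\mathbb E_yH^{\ell/2})^{1/2}\le e^{3b^2/4}K^{1/4}.$$

Since $\ell/4\ge2$, it follows that, simultaneously for all $\delta$,

$$\|f_g(y,z)-x\|^2\le\mathbb E_wH^2\cdot\mathbb E_w\|Ba\|^2\le e^{6b^2/\ell}K^{2/\ell}(r_B+2\epsilon)^2.\tag{12}$$

The inverse chi-square moments give

$$\mathbb E_BK\le\frac{k^{\ell/2}}{(k-2)(k-4)\cdots(k-\ell)}\le\Big(\frac k{k-\ell}\Big)^{\ell/2}.$$

So $K$ is finite almost surely, and $(\mathbb E_BK^{4/\ell})^{1/2}\le k/(k-\ell)$ by Jensen's inequality.

Also $\mathbb E_B\|Ba\|^4=(1+2/k)\|a\|^4$, so Minkowski's inequality gives

$$\big(\mathbb E_B(r_B+2\epsilon)^4\big)^{1/2}\le(1+1/k)\big(r(x)+2\epsilon\big)^2.$$

Taking expectations in (12) and applying Cauchy–Schwarz completes the proof. ∎
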